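# Option Depth and the Size of Successor Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract model is useful for planning when it is both small and accurate. Successor homomorphisms build such models by aggregating states whose options behave alike. Their performance guarantee, however, multiplies the transition error by the number of abstract states, so refining an abstraction need not improve it. We ask how many abstract states are needed to bring the error terms of this guarantee down to $\eta$, and whether longer options reduce that number. We give matching upper and lower bounds for environments whose transition probabilities are $O(1/|\mathcal S|)$, with no smoothness or rank assumption. With primitive actions, almost every state may have to be kept. With two-step options, the worst case is $2^{2^{\Theta(1/\eta)}}$ abstract states, however large the environment. With options of $L\ge3$ steps, it is $2^{\Theta(\eta^{-2/(L-2)})}$. We also determine the corresponding rates for errors measured in total variation.

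## 1 Introduction

Reinforcement learning agents can simplify a decision problem in two ways. Temporal abstraction replaces primitive actions by options [Sutton et al., 1999], and state abstraction merges similar states [Li et al., 2006]. Han and Tschiatschek [2022] combine the two in the *successor homomorphism*, which merges states whose options have similar successor features and similar transitions between abstract states. They argue that comparing multi-step dynamics demands less symmetry than comparing one-step dynamics, and they obtain small abstract models in experiments.

This paper asks: how much state abstraction does temporal abstraction actually provide? The question is difficult because the definition is circular. Splitting an abstract state creates new transition probabilities on which merged states must agree, which can force further splits. No ground state is exempt. Moreover, the performance bound of Han and Tschiatschek depends on $\epsilon_P|\bar{\mathcal S}|$, the transition error times the number of abstract states. It is not evident that any nontrivial abstraction makes this product small.

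We answer the question for *diffuse* environments, in which no transition probability exceeds a constant multiple of the uniform one. For one-step options, making the product small can require almost all ground states. For two-step options, a number of abstract states independent of the environment's size always suffices, and its worst-case growth is doubly exponential in the inverse error. A third step removes one exponential, and each further step lowers the remaining exponent. Every rate has a matching lower bound in an environment with one action and one feature.

## 2 Background

**Markov Decision Processes (MDP).** We consider a finite state set $\mathcal S$ of size $n$, transition probabilities $P(s'|s,a)$ and a discount $\gamma\in(0,1)$. Features $\theta(s,a)\in\mathbb R^d$ satisfy $\|\theta(s,a)\|_1\le1$. A task is a reward $w^T\theta(s,a)$ with $\|w\|_\infty\le1$.

**Options and Successor Features (SF).** There are $m$ abstract options. For each abstract option $o$ and each state $s$ in its initiation set, one ground option has been fixed. If it runs for a random time $k\ge1$, its transition kernel and its SF [Barreto et al., 2017] are
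$$P^o_{s,s'}=\mathbb E\big[\gamma^k\mathbf 1\{S_k=s'\}\big],\qquad \psi^o_s=\mathbb E\Big[\sum_{t<k}\gamma^t\theta(S_t,A_t)\Big].$$
Both are set to zero outside the initiation set. These data form a semi-Markov decision process with vector rewards, called a $\psi$-SMDP. We write $P^o(s,B)=\sum_{s'\in B}P^o_{s,s'}$.

**Successor Homomorphisms.** An abstraction is a partition $\bar{\mathcal S}$ of $\mathcal S$ in which each initiation set is a union of classes. Write $s\sim s'$ for states in the same class, and put
$$\omega(B)=\max_{o,\ s\sim s'}|P^o(s,B)-P^o(s',B)|\qquad(B\subseteq\mathcal S).$$
The abstraction is an $(\epsilon_P,\epsilon_\psi)$-approximate successor homomorphism with
$$\epsilon_P=\max_{B\in\bar{\mathcal S}}\omega(B),\qquad \epsilon_\psi=\max_{o,\ s\sim s'}\|\psi^o_s-\psi^o_{s'}\|_1 .$$
The abstract model averages $P^o$ and $\psi^o$ over each class. By Theorem 1 of Han and Tschiatschek [2022], for every task an optimal abstract policy loses at most
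$$\frac{2}{(1-\gamma)^2}\Big(2\epsilon_\psi+\frac{\epsilon_P|\bar{\mathcal S}|}{1-\gamma}\Big)\tag{1}$$
relative to an optimal policy of the ground SMDP.

## 3 Options as Products of Kernels

We first isolate the property of long options that our bounds use, and then show how it arises.

### 3.1 Depth of an Option

**Definition 3.1 (Diffuse Kernel, Depth).** A nonnegative $n\times n$ matrix is *$C$-diffuse* if its row sums are at most $1$ and its entries are at most $C/n$. An abstract option has *depth $L$* (with constant $C$) if $P^o=Q^o_1\cdots Q^o_L$ for some $C$-diffuse matrices $Q^o_j$.

A product of $C$-diffuse matrices is $C$-diffuse, so depth $L$ implies every smaller depth. Diffuse kernels may have full rank, and we assume no metric on the states.

### 3.2 Obtaining Deep Options

Suppose that $P(s'|s,a)\le C/n$ for all $s,a,s'$. Depth then arises in three ways.

- Following a stationary policy $\pi$ for $L$ steps gives $P^o=(\gamma P_\pi)^L$, which has depth $L$.
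- Arbitrary ground options satisfy $P^o_{s,s'}\le\sum_{k\ge1}\gamma^kC/n$, even if their policies and terminations depend on the start state. Appending $L-1$ steps of one common policy therefore gives depth $L$ with constant $C/(1-\gamma)$.
- A single Markov option that always lasts at least $L$ steps from its initiation set has depth $L$ with constant $C/(1-\gamma)$. Its first $L-1$ steps give $L-1$ factors, and the rest of its execution gives the last.

## 4 Abstraction with Deep Options

**Definition 4.1 (Certified Abstraction).** An abstraction is *$\eta$-certified* if $\epsilon_\psi\le\eta$ and $\epsilon_P|\bar{\mathcal S}|\le\eta$. Let $K_L(\eta)$ be the supremum, over $\psi$-SMDPs of any size whose options have depth $L$, of the least number of classes in an $\eta$-certified abstraction.

By (1), an $\eta$-certified abstraction loses at most $6\eta/(1-\gamma)^3$ on every task. Throughout, $C>1$, $\gamma$, $d$, $m$ and $L$ are fixed, and $\eta$ is sufficiently small. Implicit constants depend only on the fixed parameters.

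**Theorem 1.**

1. *$K_1(\eta)=\infty$. For every even $n$, some $n$-state instance needs $(1-O(\eta))n$ abstract states.*
2. *$K_2(\eta)=2^{2^{\Theta(1/\eta)}}$.*
3. *$K_L(\eta)=2^{\Theta(\eta^{-2/(L-2)})}$ for every $L\ge3$.*

*The lower bounds hold with one feature and one action, for the option that repeats this action $L$ times.* (Part 1 is proved in Section 5, and the rest in Appendices A.2 and A.3.)

The two-step case is the central one. There, a transition probability is an inner product between a vector for the start state and a vector for the end state. Let $\mu$ be the uniform distribution on $\mathcal S$, and define
$$a_x=\frac{\big(nQ^o_1(x,\cdot)\big)_o}{C\sqrt m},\qquad b_y=\frac{\big(nQ^o_2(\cdot,y)\big)_o}{C\sqrt m}.$$
These lie in the unit ball of $\bigoplus_oL^2(\mu)$. If $v^o$ denotes the orthogonal projection of $v$ onto the summand $o$, then
$$P^o(x,B)=mC^2\Big\langle a_x,\int_Bb^o\,d\mu\Big\rangle .\tag{2}$$

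Algorithm 1 describes each start state by a short list of vectors derived from the current classes. Each stage raises the bound on the number of classes to a constant power, and $O(1/\eta)$ stages suffice. The final abstraction stops refining different states at different stages, which resolves the circularity. Below, $\Pi_V$ denotes orthogonal projection onto $V$.

> **Algorithm 1: Greedy Refinement**
>
> **Input:** a partition $\mathcal P_0$ and an integer $h\ge1$. Put $\delta=h^{-2}$ and $V_x=\{0\}$ for every state $x$.
>
> **For** stages $\ell=0,\dots,3h$:
> 1. Let $D_\ell=\mathbb E[b|\mathcal P_\ell]-\mathbb E[b|\mathcal P_{\ell-1}]$, omitting the second term if $\ell=0$. Let $\mathcal D_\ell$ be the set of vectors $D_\ell(y)^o$, over all $y$ and $o$.
> 2. For each $x$ and each $i=0,\dots,\ell$, repeat $16^{\ell-i}$ times: pick $u\in\mathcal D_i$ maximising $\|\Pi_{V_x+\mathbb Ru}\,a_x\|$, and replace $V_x$ by $V_x+\mathbb Ru$.
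> 3. Split the classes of $\mathcal P_\ell$ by the list of picks. Split further so that $\Pi_{V_x}a_x$ varies by at most $\delta$ on each class.
> 4. Let $\mathcal P_{\ell+1}$ be a $\delta$-saturated refinement of the result (Lemma 2, Appendix A.1).
>
> **Output:** $\mathcal P_0,\dots,\mathcal P_{3h+1}$.

The benefit of depth persists without the factor $|\bar{\mathcal S}|$. The proof of (1) uses only the smaller quantity
$$\epsilon_{\rm TV}=\max_{o,\ s\sim s'}\sum_{B\in\bar{\mathcal S}}|P^o(s,B)-P^o(s',B)|.$$
Define $K^{\rm TV}_L(\eta)$ like $K_L(\eta)$, with $\epsilon_{\rm TV}$ in place of $\epsilon_P|\bar{\mathcal S}|$.

**Theorem 2.** *$K_1^{\rm TV}(\eta)$ is a tower of twos of height $\Theta(\eta^{-2})$, whereas $K^{\rm TV}_L(\eta)=2^{\Theta(\eta^{-2/(L-1)})}$ for every $L\ge2$.* (The proof is in Appendix A.4.)

| Transition error | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|
| $\epsilon_P\lvert\bar{\mathcal S}\rvert\le\eta$ | $\Theta(n)$ | $2^{2^{\Theta(1/\eta)}}$ | $2^{\Theta(\eta^{-2/(L-2)})}$ |
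| $\epsilon_{\rm TV}\le\eta$ | tower of height $\Theta(\eta^{-2})$ | $2^{\Theta(\eta^{-2})}$ | $2^{\Theta(\eta^{-2/(L-1)})}$ |

*Table 1: Worst-case number of abstract states as a function of option depth.*

## 5 Hard Environments

### 5.1 One Step Is Not Enough

*Threshold Setting.* A state $x$ has a label $u(x)\in\{1,\dots,n/2\}$ and a sign $\sigma(x)=\pm1$. The sign is also its feature. With $\tau=\min(C-1,1/5)$, the only action has kernel
$$P(x,y)=\tfrac1n\big(1+\tau\,\sigma(y)\,\mathbf 1\{u(y)<u(x)\}\big).$$

*Results.* For the one-step option, $\epsilon_\psi<2$ forces the sign to be constant on each class $B$. Comparing the states of largest and smallest label in $B$ gives $\omega(B)\ge\gamma\tau(|B|-1)/n$. Summing over classes,
$$\epsilon_P|\bar{\mathcal S}|\ge\gamma\tau\,(n-|\bar{\mathcal S}|)/n .$$
An $\eta$-certified abstraction thus has at least $(1-\eta/(\gamma\tau))n$ classes, proving Theorem 1(1).

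In the same environment, the label is uniform after one step, so all rows of $P^2$ coincide. The two-step option needs only $O(1/\eta)$ abstract states.

### 5.2 Forcing Repeated Refinement

*Triples Setting.* Let $q_i=3^{2^i+1}$, and take disjoint layers of labels $G_0,\dots,G_h$ with $|G_i|=3q_i$. Then $|G_0|=27$ and $|G_{i+1}|=q_i^2$. For each $i<h$, fix identifications of $G_i$ with $\{1,2,3\}\times\mathbb Z_{q_i}$ and of $G_{i+1}$ with $\mathbb Z_{q_i}^2$. Assign to $u=(a,b)\in G_{i+1}$ the triple
$$T(u)=\{(1,a),\,(2,b),\,(3,a+b)\}\subseteq G_i ,$$
and put $T(u)=\emptyset$ on $G_0$. Any two points of $T(u)$ determine $u$.

*Results.* Appendix A.3 builds dynamics in which an option started at label $u$ favours states with labels in $T(u)$. A certified abstraction that separates most of one layer must then separate most of the next. The redundancy of the triples keeps the unseparated fraction from growing, which forces at least $3^{2^h}$ abstract states.

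### 5.3 The Role of Diffuseness

Consider the deterministic path $1\to2\to\dots\to n$, where $n$ is absorbing and the feature is the indicator of $n$. Use the $L$-step option and let $\eta<\gamma^L$. Under either error measure, merged states have merged $L$-step successors, and $n$ is merged with no other state. Hence $\lceil(n-s)/L\rceil$ is constant on classes, and at least $n/L$ classes are needed. Some assumption on the dynamics is therefore necessary.

## 6 Related Work

**MDP Abstraction.** Approximately homogeneous partitions were introduced by Dean et al. [1997], and SMDP homomorphisms by Ravindran and Barto [2003]. Abel et al. [2016; 2020] and Han and Tschiatschek [2022] bound the value lost by a given abstraction. Even-Dar and Mansour [2003] show that minimising the size of an approximate model is NP-hard, and advocate the $\ell_1$ error used in Theorem 2. Aggregating by optimal values gives size bounds independent of $n$ for a fixed reward [Hutter, 2016], but does not preserve transitions. We know of no earlier bounds on the size of a homomorphism as a function of option length.

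**Regularity Lemmas.** Our upper bounds are regularity lemmas in which no vertex may be exceptional. Saturation is the energy-increment argument of Frieze and Kannan [1999]. Forcing refinement layer by layer goes back to Gowers [1997], and Fox and Lovász [2017] found the exact order of the tower height for a form of Szemerédi's lemma. Closest to the one-step case of Theorem 2, Garbe and Hladký [2024] prove a tower lower bound of height $\Theta(\epsilon^{-1/3})$ for graph partitions that equalise most degrees. Their partitions allow exceptions, so that problem differs from ours. Lovász and Szegedy [2007] showed that the rows of a two-step kernel can be clustered into exponentially many groups. The two-step upper bound of Theorem 2 is essentially their observation.

**Stability.** The Threshold Setting is a half graph, the configuration excluded in stable regularity [Malliaris and Shelah, 2014]. Inner products of bounded vectors are stable. Chavarria et al. [2021] prove a regularity lemma for stable functions, and Conant and Terry [2026] give quantitative versions. Homogeneity in this line of work permits a few exceptional vertices for each pair of parts, which a successor homomorphism does not. Our greedy picks are those of orthogonal least squares [Chen et al., 1989]. The two-out-of-three recursion in our lower bound is borrowed from von Neumann [1956].

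## 7 Conclusion

We determined how the worst-case size of a successor homomorphism depends on the depth of its options in diffuse environments. Two steps are necessary and sufficient for a certified abstract model whose size is independent of the environment's, and every further step improves the rate. The results concern existence for fixed options, and the worst-case sizes are large. Efficient construction and the sharp dependence on $C$ and $m$ remain open.

## A Appendix

### A.1 Auxiliary Lemmas

Integrals and conditional expectations over states are taken under $\mu$. For an abstraction $\mathcal Q$, let $W(\mathcal Q)=\sum_{B\in\mathcal Q}\omega(B)$, so that $W(\mathcal Q)\le\epsilon_P|\mathcal Q|$.

Since $\|\psi^o_s\|_1\le1/(1-\gamma)$, rounding the SFs and recording the initiation sets gives an abstraction $\mathcal P_0$ with $O(\eta^{-md})$ classes and $\epsilon_\psi\le\eta$. All our constructions refine $\mathcal P_0$, so they retain $\epsilon_\psi\le\eta$.

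**Lemma 1 (Splitting).** *If $\mathcal Q$ refines $\mathcal P_0$, has $K$ classes and satisfies $W(\mathcal Q)\le\eta/6$, then there is an $\eta$-certified abstraction with $O((K/\eta)^4)$ classes.*

*Proof.* Let $c$ be a large constant. If $n<(cK/\eta)^4$, use singletons. Otherwise put $t=\eta/(6K)$, and split each $B\in\mathcal Q$ into $k_B=\lfloor\omega(B)/t\rfloor+1$ parts, assigning states independently and uniformly. There are at most $2K$ parts.

For a part $B'$ of $B$, the variable $P^o(x,B')$ has mean $P^o(x,B)/k_B$. It is a sum of at most $n$ independent terms in $[0,C/n]$. By Hoeffding's inequality, it deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/C^2}\le2e^{-\sqrt n}$. There are at most $2mn^2$ triples $(o,x,B')$, so some splitting has no such deviation. Since $\omega(B)/k_B\le t$, this splitting has $\epsilon_P\le3t$, and $3t\cdot2K=\eta$. ∎

Let $b$ map $\mathcal S$ into the unit ball of a Hilbert space. Call a partition $\mathcal P$ *$\delta$-saturated* if
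$$\sum_{A\in\mathcal P}\Big\|\int_{A\cap U}\big(b-\mathbb E[b|\mathcal P]\big)\Big\|\le\delta\qquad\text{for every }U\subseteq\mathcal S .$$

**Lemma 2 (Saturation).** *Every $\mathcal P$ has a $\delta$-saturated refinement with at most $2^{1/\delta^2}|\mathcal P|$ classes.*

*Proof.* If $U$ violates the condition, split every class by $U$ to obtain $\mathcal P'$. Then $\mathbb E\|\mathbb E[b|\mathcal P']-\mathbb E[b|\mathcal P]\|>\delta$. By Pythagoras and Cauchy–Schwarz, the energy $\mathbb E\|\mathbb E[b|\mathcal P]\|^2$ rises by more than $\delta^2$. It lies in $[0,1]$, so this happens at most $1/\delta^2$ times. ∎

The next lemma is a dyadic form of Hardy's inequality.

**Lemma 3 (Scales).** *For every $\phi:\mathcal S\to[0,\infty)$ there are numbers $\phi[r]\ge0$, $r\in\mathbb Z$, such that*

- (a) $\int_U\phi\le2^{-r}\phi[r]$ *whenever* $\mu(U)\le4^{-r}$;
- (b) $\mu\{\phi>2^r\phi[r]\}\le4^{-r}$;
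- (c) $\sum_r\phi[r]^2\le4\,\mathbb E\phi^2$.

*Proof.* Let $\phi^*$ be the nonincreasing rearrangement of $\phi$ on $[0,1]$, extended by zero, and put $\phi[r]=2^r\int_0^{4^{-r}}\phi^*$. Part (a) is immediate. Part (b) holds because $2^r\phi[r]$ is the mean of $\phi^*$ on $[0,4^{-r}]$. For (c), let $v_k$ be the $L^2$ norm of $\phi^*$ on $[4^{-k-1},4^{-k}]$. Cauchy–Schwarz gives $\phi[r]\le\sum_{k\ge r}2^{r-k}v_k$, and Young's convolution inequality finishes the proof. ∎

**Lemma 4 (Covering).** *Let $2\le j\le L$, $0<\delta<1$, and $p^o_x=n(Q^o_1\cdots Q^o_j)(x,\cdot)$. There is a refinement of $\mathcal P_0$ with at most $|\mathcal P_0|\exp(O(\delta^{-2/(j-1)}))$ classes such that $\|p^o_x-p^o_{x'}\|_{L^2(\mu)}\le\delta$ for all $o$ and $x\sim x'$.*

*Proof.* Let $g$ be a standard Gaussian vector. Sudakov's inequality [Vershynin, 2018, §7.4] states that a bounded set $A\subset\mathbb R^n$ can be covered by $\exp\big(c(\mathbb E\sup_{v\in A}\langle g,v\rangle)^2/\rho^2\big)$ Euclidean balls of radius $\rho$, where $c$ is absolute.

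A $C$-diffuse matrix $Q$ satisfies $(\mathbb E\|Qg\|_2)^2\le\sum_{x,y}Q(x,y)^2\le C$. So, for the Euclidean unit ball $\mathbb B$, the set $Q^T\mathbb B$ is covered by $\exp(cC/\rho^2)$ translates of $\rho\mathbb B$. By scaling, the same holds when $\mathbb B$ is the unit ball of $L^2(\mu)$.

Iterating, $(Q^o_2\cdots Q^o_j)^T\mathbb B$ is covered by $\exp((j-1)cC/\rho^2)$ translates of $\rho^{j-1}\mathbb B$. This set contains every $p^o_x/C$. Take $\rho^{j-1}=\delta/(2C)$, and intersect the resulting $m$ partitions with $\mathcal P_0$. ∎

### A.2 Proof for Theorem 1: Upper Bounds

**Depth $L\ge3$.** Apply Lemma 4 with $j=L-1$ and $\delta=\eta/(6C)$. Since $P^o_{x,y}=\langle p^o_x,Q^o_L(\cdot,y)\rangle_{L^2(\mu)}$, merged states satisfy $|P^o_{x,y}-P^o_{x',y}|\le C\delta/n$ for every $y$. Hence $W\le\eta/6$, and Lemma 1 gives the bound.

**Depth $2$.** For every $h\ge1$, we construct a refinement $\mathcal Q$ of $\mathcal P_0$ with
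$$W(\mathcal Q)=O(1/h),\qquad \log|\mathcal Q|\le2^{O(h)}\log(2|\mathcal P_0|).\tag{3}$$
Taking $h=\Theta(1/\eta)$ and applying Lemma 1 then proves the bound.

Run Algorithm 1. Define $\phi_\ell(x)\ge0$ by letting $\phi_\ell(x)^2$ be the increase of $\|\Pi_{V_x}a_x\|^2$ during stage $\ell$. Since $\|a_x\|\le1$ and the $D_i$ are martingale differences of $b$,
$$\sum_\ell\phi_\ell(x)^2\le1,\qquad\sum_i\mathbb E\|D_i\|^2\le1.\tag{4}$$

*Step 1: Bound the sizes of the partitions.*

Put $H_\ell=\log(m|\mathcal P_\ell|)$, so that $\log|\mathcal D_\ell|\le H_\ell$. After stage $\ell$ we have $\dim V_x\le2\cdot16^\ell$. The unit ball of a space $V$ can be partitioned into at most $(5/\delta)^{\dim V}$ sets of diameter at most $\delta$, and we use such a partition in line 3. Therefore
$$H_{\ell+1}\le H_\ell+\sum_{i\le\ell}16^{\ell-i}H_i+2\cdot16^\ell\log(5/\delta)+\delta^{-2}.$$
Induction gives $H_\ell\le32^\ell\big(H_0+2\log(5/\delta)+\delta^{-2}\big)$.

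*Step 2: Compare two states of one class.*

Let $0\le i,\ell\le3h$ and $u\in\mathcal D_i$, and let $x,x'$ share a class of $\mathcal P_{\ell+1}$. We claim that
$$|\langle a_x-a_{x'},u\rangle|\le\big(\delta+\rho_{\ell i}(x)+\rho_{\ell i}(x')\big)\|u\|,\qquad
\rho_{\ell i}=\begin{cases}4^{i-\ell}\phi_\ell,&i\le\ell,\\ \phi_{\ell+1}+\dots+\phi_i,&i>\ell.\end{cases}\tag{5}$$

The two states made the same picks through stage $\ell$. Every subspace $V$ that they held up to then satisfies $\|\Pi_V(a_x-a_{x'})\|\le\delta$. Thus
$$|\langle a_x-a_{x'},u\rangle|\le\delta\|u\|+|\langle a_x-\Pi_Va_x,u\rangle|+|\langle a_{x'}-\Pi_Va_{x'},u\rangle|.\tag{6}$$
Moreover,
$$|\langle a_x-\Pi_Va_x,u\rangle|\le\big(\|\Pi_{V+\mathbb Ru}a_x\|^2-\|\Pi_Va_x\|^2\big)^{1/2}\|u\|.\tag{7}$$

Suppose $i\le\ell$. Average (6) over the $16^{\ell-i}$ subspaces held just before the picks from $\mathcal D_i$ in stage $\ell$. By the greedy rule, the bracket in (7) is at most the gain of the corresponding pick. These gains sum to at most $\phi_\ell(x)^2$, so their square roots have mean at most $4^{i-\ell}\phi_\ell(x)$. The same holds for $x'$.

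Suppose $i>\ell$. Let $V$ be the subspace at the end of stage $\ell$, and let $V'\supseteq V$ be the subspace held by $x$ just before its pick from $\mathcal D_i$ in stage $i$. Then $\|\Pi_{V+\mathbb Ru}a_x\|\le\|\Pi_{V'+\mathbb Ru}a_x\|$, and the greedy pick achieves at least this norm. So the bracket in (7) is at most $\sum_{\ell<j\le i}\phi_j(x)^2$. The same holds for $x'$, which proves (5).

*Step 3: Choose where each state stops.*

For an integer shift $z$, use Lemma 3 to define
$$t_j=\phi_j[j-z],\qquad e_i=\|D_i\|[i-z-3]\qquad(0\le i,j\le3h).$$
By (4) and Lemma 3(c), the quantity $\sum_jt_j^2+\sum_ie_i^2$ sums to at most $8$ over all $z$. Fix $z\in\{1,\dots,h\}$ with
$$\sum_jt_j^2+\sum_ie_i^2\le8/h.\tag{8}$$

The *level* $\ell(x)$ is the least $\ell\ge0$ such that $\phi_j(x)\le2^{j-z}t_j$ for all $j$ with $\ell\le j\le3h$. Lemma 3(b) and a union bound give $\mu\{\ell>j\}\le4^{z+1-j}$, which holds trivially for negative $j$. Hence $U_i=\{y:\ell(y)\ge i-1\}$ has measure at most $4^{z+3-i}$, and Lemma 3(a) gives
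$$\int_{U_i}\|D_i\|\le2^{z+3-i}e_i.\tag{9}$$
Also, $X=\{\ell>2h\}$ has measure at most $4^{1-h}$.

Let $\mathcal Q$ consist of the nonempty sets of two kinds:

- *regular* classes $A\cap\{\ell=j\}$, with $j\le2h$ and $A\in\mathcal P_{j+1}$;
- *late* classes $A\cap X$, with $A\in\mathcal P_{3h+1}$.

Then $|\mathcal Q|\le(2h+2)|\mathcal P_{3h+1}|$, so Step 1 gives the size bound in (3).

*Step 4: Bound the error.*

Put $R_i=2^{i-z}\sum_j2^{-|i-j|}t_j$ and $\delta'=\delta+2\cdot4^{1-h}$. For all $x\sim x'$ in $\mathcal Q$, all $i\le2h+1$ and all $u\in\mathcal D_i$,
$$|\langle a_x-a_{x'},u\rangle|\le(\delta'+2R_i)\|u\|.\tag{10}$$
For a late class, this follows from (5) with $\ell=3h$, since $\rho_{3h,i}\le4^{1-h}$. For a regular class of level $\ell$, it follows from (5) and
$$\rho_{\ell i}\le4^{i-\ell}2^{\ell-z}t_\ell\le R_i\quad(i\le\ell),\qquad \rho_{\ell i}\le\sum_{j\le i}2^{j-z}t_j\le R_i\quad(i>\ell).$$

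Let $B$ be a regular class of level $j$. Write $b=(b-\mathbb E[b|\mathcal P_{j+1}])+\sum_{i\le j+1}D_i$. By (2) and (10),
$$\frac{\omega(B)}{mC^2}\le2\Big\|\int_B\big(b-\mathbb E[b|\mathcal P_{j+1}]\big)\Big\|+\sum_{i\le j+1}(\delta'+2R_i)\int_B\|D_i\|.$$
By saturation with $U=\{\ell=j\}$, the first terms sum to at most $2\delta$ on each level. A late class $B$ has $\omega(B)\le2mC^2\mu(B)$. Summing over all classes and using (9),
$$\frac{W(\mathcal Q)}{mC^2}\le2\mu(X)+2(2h+1)\delta+(2h+2)\delta'+16\sum_{i,j}2^{-|i-j|}t_je_i .$$
The first three terms are $O(1/h)$. Since $t_je_i\le(t_j^2+e_i^2)/2$ and $\sum_{k\in\mathbb Z}2^{-|k|}=3$, inequality (8) bounds the last term by $192/h$. This proves (3). ∎

### A.3 Proof for Theorem 1: Lower Bounds

*Step 1: Realise a product of signed kernels in a one-action MDP.*

Let $Z_1,\dots,Z_L$ be finite probability spaces with positive rational probabilities. Call $Z_0=Z_L=(G,\nu)$ the *label space*. Given functions $\alpha_j:Z_{j-1}\times Z_j\to[-1,1]$, put
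$$F(u,v)=\mathbb E\big[\alpha_1(u,z_1)\,\alpha_2(z_1,z_2)\cdots\alpha_L(z_{L-1},v)\big],$$
where the $z_j$ are independent. Also fix a colouring $\chi:G\to\{0,\dots,J\}$.

A state is a tuple $x=(z_1,\dots,z_L,\sigma_1,\dots,\sigma_L)$ with $\sigma_j=\pm1$. Duplicate states so that, under $\mu$, the coordinates are independent, each $z_j$ has its prescribed law, and the signs are uniform. Write $u(x)=z_0(x)=z_L(x)$ and $\sigma_0=1$. With $\tau=\min(C-1,1/5)/L$, define
$$P(x,y)=\frac1n\Big(1+\tau\sum_{j=1}^L\sigma_{j-1}(x)\,\alpha_j\big(z_{j-1}(x),z_j(y)\big)\,\sigma_j(y)\Big),\qquad\theta=\frac{\sigma_L+4\chi(u)}{4J+1}.$$
This kernel is stochastic and $C$-diffuse. We use the option $P^o=(\gamma P)^L$.

Averaging over the signs shows that $P$ maps any function of the label to its mean. It also maps $\sigma_jf(z_j)$, for $j\ge1$, to
$$\tau\,\sigma_{j-1}\,\mathbb E_{z\sim Z_j}\big[\alpha_j(z_{j-1},z)f(z)\big].$$
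For $Y\subseteq G$, let $Y^+=\{y:u(y)\in Y,\ \sigma_L(y)=1\}$. Its indicator is $\frac12(1+\sigma_L)\mathbf 1_Y(u)$. Hence, with $c_0=(\gamma\tau)^L/2$,
$$P^o(x,Y^+)-P^o(x',Y^+)=c_0\int_Y\big(F(u(x),v)-F(u(x'),v)\big)\,d\nu(v).\tag{11}$$

The same rules give $|P^t\sigma_L|\le\tau^t$ for $t\le L$. So, up to an additive constant, $(4J+1)\psi^o_x$ is within $1/4$ of $\sigma_L(x)+4\chi(u(x))$. If $\epsilon_\psi\le1/(4J+1)$, both $\sigma_L$ and $\chi(u)$ are therefore constant on classes. We assume this from now on; $J$ will always be an absolute constant.

Call $Y\subseteq G$ *resolved* if $Y^+$ is a union of classes, and call a label resolved if its singleton is. Colour classes are resolved, and so are intersections of resolved sets. If $Y$ is unresolved, there are states $x\sim x'$ with $u(x)\in Y$ and $u(x')\notin Y$.

*Step 2: Propagate separation through the layers.*

Take $G=G_0\cup\dots\cup G_h$ from Section 5.2. Let $\nu$ spread a mass $\nu_i$ uniformly over $G_i$. Give the points of $G_0$ the colours $1,\dots,27$, and all other labels colour $0$. Suppose that some $\Delta>0$ satisfies
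$$\nu_i\big(F(u,v)-F(u',v)\big)\ge\Delta\quad\text{whenever }v\in G_i,\ u,u'\in G,\ v\in T(u)\setminus T(u').\tag{12}$$
We claim that if $\eta\le c_0\Delta/12$, then an $\eta$-certified abstraction leaves at most a fraction $1/12$ of each layer unresolved. It then has at least $\frac{11}{12}|G_h|\ge3^{2^h}$ classes.

The claim holds for $G_0$. Assume it for $G_i$, where $i<h$, and put $N(v)=\{u:v\in T(u)\}$ for $v\in G_i$. If $v$ is resolved and $N(v)$ is not, then (11) and (12) give $\omega(\{v\}^+)\ge c_0\Delta/|G_i|$. For resolved $v$, the sets $\{v\}^+$ are disjoint unions of classes. Since $\omega$ is subadditive, their $\omega$-values sum to at most $W\le\eta$. So there are at most $|G_i|/12$ resolved labels $v$ with $N(v)$ unresolved.

Thus $N(v)$ is unresolved for at most a fraction $1/6$ of $G_i$. Let $p_1,p_2,p_3$ be the corresponding fractions in the three copies of $\mathbb Z_{q_i}$, so that $p_1+p_2+p_3\le1/2$.

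If two distinct points $v,v'\in T(u)$ have $N(v)$ and $N(v')$ resolved, then $\{u\}=N(v)\cap N(v')$ is resolved. For uniform $u\in G_{i+1}$, the three points of $T(u)$ are pairwise independent and uniform in their copies. The unresolved fraction of $G_{i+1}$ is therefore at most
$$p_1p_2+p_1p_3+p_2p_3\le\tfrac13(p_1+p_2+p_3)^2\le\tfrac1{12}.$$

*Step 3: Depth $2$.*

Take $\nu_i=1/(h+1)$, let $Z_1=\{\pm1\}^G$ be uniform, and put
$$\alpha_1(u,\xi)=\tfrac13\sum_{w\in T(u)}\xi_w,\qquad\alpha_2(\xi,v)=\xi_v .$$
Then $F(u,v)=\frac13\mathbf 1\{v\in T(u)\}$, so (12) holds with $\Delta=1/(3h+3)$. Step 2 applies with $h=\lfloor c_0/(36\eta)\rfloor-1$, giving $K_2(\eta)\ge2^{2^{\Omega(1/\eta)}}$.

*Step 4: Depth $L\ge3$.*

Put $\operatorname{sgn}0=0$. For fixed $\beta\in\{\pm1\}^N$ and uniform $\xi\in\{\pm1\}^N$, symmetry and Khintchine's inequality give
$$\mathbb E\big[\operatorname{sgn}(\beta\cdot\xi)\,\xi\big]=\lambda_N\beta,\qquad\lambda_N=\tfrac1N\,\mathbb E\Big|\sum_k\xi_k\Big|\ge(2N)^{-1/2}.\tag{13}$$

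For $v\in G_i$, choose $\beta_v\in\{\pm1\}^{N_i}$ so that $|\beta_v\cdot\beta_w|\le N_i/12$ for distinct $v,w\in G_i$. By Hoeffding's inequality, random vectors achieve this with $N_i=O(\log|G_i|)=O(2^i)$. Take $\nu_i$ proportional to $(h-i+1)^{-2}$.

For $1\le j\le L-2$, an element of $Z_j$ is a pair $(i,\xi)$, where $i$ has probability $\nu_i$ and $\xi$ is uniform in $\{\pm1\}^{N_i}$. An element of $Z_{L-1}$ is a pair $(i,k)$, where $i$ has the same law and $k$ is uniform in $\{1,\dots,N_i\}$. Define
$$\begin{aligned}
\alpha_1(u,(i,\xi))&=\tfrac13\textstyle\sum_{w\in T(u)\cap G_i}\operatorname{sgn}(\beta_w\cdot\xi),\\
\alpha_j((i,\xi),(i,\xi'))&=\operatorname{sgn}(\xi\cdot\xi')\qquad(2\le j\le L-2),\\
\alpha_{L-1}((i,\xi),(i,k))&=\xi_k,\\
\alpha_L((i,k),v)&=\beta_v(k)\qquad(v\in G_i),
\end{aligned}$$
and let all other values be zero. Applying (13) $L-2$ times gives, for $v\in G_i$,
$$F(u,v)=\nu_i^{L-1}\lambda_{N_i}^{L-2}\sum_{w\in T(u)\cap G_i}\frac{\beta_w\cdot\beta_v}{3N_i}.$$
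The sum is at least $5/18$ if $v\in T(u)$, and at most $1/12$ otherwise. Thus (12) holds with
$$\Delta=\tfrac16\min_i\nu_i^L\lambda_{N_i}^{L-2}=\Omega\big(2^{-h(L-2)/2}\big),$$
because $\inf_{k\ge0}(k+1)^{-2L}2^{k(L-2)/2}>0$. Step 2 applies with $2^h=\Theta(\eta^{-2/(L-2)})$, which completes the proof. ∎

### A.4 Proof for Theorem 2

*Step 1: Upper bound for $L\ge2$.*

Apply Lemma 4 with $j=L$ and $\delta=\eta$. The $L^1(\mu)$ norm is at most the $L^2(\mu)$ norm, so $\epsilon_{\rm TV}\le\eta$.

*Step 2: Upper bound for $L=1$.*

It suffices to achieve $\epsilon_{\rm TV}=O(\eta)$. Put $p_x(y)=(nP^o_{x,y})_o/(C\sqrt m)$, a vector of Euclidean length at most $1$. Saturation now refers to the map $y\mapsto(x\mapsto p_x(y))$ into $L^2(\mu;\mathbb R^m)$. Let $h=\lceil22/\eta^2\rceil$ and $\delta=\eta^2/h$.

For $\ell=0,\dots,2h$, refine $\mathcal P_\ell$ by rounding, so that on each class the functions $\mathbb E[p_x|\mathcal P_\ell]$ differ by at most $\eta$ in supremum norm. Let $\mathcal P_{\ell+1}$ be a $\delta$-saturated refinement of the result. Then $\log|\mathcal P_{\ell+1}|\le\eta^{-O(1)}|\mathcal P_\ell|$.

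For $1\le i\le2h+1$, put $D^x_i=\mathbb E[p_x|\mathcal P_i]-\mathbb E[p_x|\mathcal P_{i-1}]$ and $e_i(x)=|D_i^x|[i-z]$. By Lemma 3(c), some $z\in\{1,\dots,h\}$ satisfies $\mathbb E_x\sum_ie_i(x)^2\le4/h$. Let $\ell(x)$ be the least $\ell\ge0$ with
$$\sum_{i>\ell}2^{z-i}e_i(x)\le\eta .$$
Cauchy–Schwarz and Markov's inequality give, for $j\ge0$,
$$\mu\{\ell>j\}\le\frac{4^{z-j}}{3\eta^2}\cdot\frac4h\le4^{z-j-2}.$$
So $U_i=\{\ell\ge i-1\}$ has measure at most $4^{z-i}$ for all $i\ge1$, and $\int_{U_i}|D^x_i|\le2^{z-i}e_i(x)$.

Define regular classes as in Appendix A.2, and write $j(B)$ for the level of $B$. Put
$$r(x)=\sum_{B\text{ regular}}\Big|\int_B\big(p_x-\mathbb E[p_x|\mathcal P_{j(B)+1}]\big)\Big|.$$
Saturation gives $\mathbb Er\le(2h+1)\delta\le3\eta^2$. Hence $X=\{\ell>2h\}\cup\{r>\eta\}$ has measure $O(\eta)$.

Let $x,x'\notin X$ share a regular class of level $\ell$. Then $|\mathbb E[p_x-p_{x'}|\mathcal P_i]|\le\eta$ for all $i\le\ell$. Expanding the later conditional expectations into differences gives
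$$\sum_{B\text{ regular}}\Big|\int_B(p_x-p_{x'})\Big|\le r(x)+r(x')+\eta+\sum_{i>\ell}\int_{U_i}\big(|D_i^x|+|D_i^{x'}|\big)\le5\eta .$$
Partition $X$ by rounding the vector $(\int_Bp_x)_B$, so that the left side is also at most $5\eta$ within each part.

The final abstraction consists of these parts and the sets $B\setminus X$. Passing from regular classes to final classes increases the sum by at most $4\mu(X)$, so $\epsilon_{\rm TV}=O(\eta)$. We used $2h+2$ refinements, each taking $N$ classes to at most $\exp(\eta^{-O(1)}N)$. The size is therefore at most a tower of height $O(\eta^{-2})$.

*Step 3: Lower bound for $L=1$.*

We use the construction of Appendix A.3, Step 1. For even $N$, there are at least $2^{N/16}$ words in $\{\pm1\}^N$, each with sum zero, that pairwise differ in at least $N/4$ places. To obtain them, choose words of length $N/2$ greedily at relative distance at least $1/4$, and append to each its negative. By Hoeffding's inequality, each greedy choice excludes at most a fraction $e^{-N/16}$ of all words.

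Take new sets $G_i$ with $|G_0|=128$ and $|G_{i+1}|=2^{|G_i|/16}$. Assign distinct such words $\beta_w\in\{\pm1\}^{G_i}$ to the points $w\in G_{i+1}$. Let $G=G_0\times\dots\times G_h$ be uniform and coloured by its first coordinate, and put
$$F(u,v)=\operatorname{sgn}\sum_{i<h}\beta_{u_{i+1}}(v_i).$$
For uniform $v$, the summands are independent uniform signs. By (13), $\mathbb E[F(u,v)\mid v_i]=\lambda_h\beta_{u_{i+1}}(v_i)$.

Suppose all level sets of coordinate $i$ are resolved. By (11), merging two states that differ in coordinate $i+1$ forces $\epsilon_{\rm TV}\ge c_0\lambda_h/2$. Choose $h=\Theta(\eta^{-2})$ so that this exceeds $\eta$. By induction, the level sets of every coordinate are resolved. There are thus at least $|G_h|$ classes, a tower of height $\Omega(h)$.

*Step 4: Lower bound for $L\ge2$.*

Let $G$ be a disjoint union of layers with $|G_i|=2^{i+7}$ for $i<h$ and $|G_h|=2^{|G_{h-1}|/16}$. Spread masses $\nu_i\propto(h-i+1)^{-2}$ uniformly over the layers, and give each point of $G_0$ its own colour. Assign words $\beta_u\in\{\pm1\}^{G_i}$ to $u\in G_{i+1}$ as in Step 3.

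For $1\le j<L$, let $Z_j$ consist of pairs $(i,\xi)$, where $i$ has probability $\nu_i$ and $\xi$ is uniform in $\{\pm1\}^{G_i}$. For $u\in G_{i+1}$, $v\in G_i$ and $1<j<L$, put
$$\alpha_1(u,(i,\xi))=\operatorname{sgn}(\beta_u\cdot\xi),\qquad\alpha_j((i,\xi),(i,\xi'))=\operatorname{sgn}(\xi\cdot\xi'),\qquad\alpha_L((i,\xi),v)=\xi_v,$$
with all other values zero. By (13), for $v\in G_i$ we have $F(u,v)=(\nu_i\lambda_{|G_i|})^{L-1}\beta_u(v)$ if $u\in G_{i+1}$, and $F(u,v)=0$ otherwise.

Suppose every label of $G_i$ is resolved and some label of $G_{i+1}$ is not. Then (11) gives
$$\epsilon_{\rm TV}\ge\tfrac12c_0\,\nu_i^L\lambda_{|G_i|}^{L-1}=\Omega\big(2^{-h(L-1)/2}\big).$$
Choose $2^h=\Theta(\eta^{-2/(L-1)})$ so that this exceeds $\eta$. By induction every label is resolved, so there are at least $|G_h|=2^{\Omega(2^h)}$ classes. ∎
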